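# Bounding Linear Regions of Deep Rectifier Networks by the Signs of Their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the signs of the weights limit the number of linear regions of a deep rectifier network. We prove (i) a term-by-term refinement of the upper bound of Serra, Tjandraatmadja, and Ramalingam, valid for every architecture, that depends on how many weights of each neuron carry the less frequent sign; (ii) a matching construction for wide networks, which determines the maximal number of regions including its leading constant; and (iii) that for almost every pattern of signs in a wide network, no choice of magnitudes and biases comes within a factor exponential in the depth of the earlier bound. For example, let the input dimension be $d\ge2$ and let at most a fraction $\beta\le 1/2$ of each layer be inhibitory. Then the maximum for $L$ wide layers is asymptotic to $(1-(1-2\beta)^d)^{L-1}$ times the earlier bound. The main tool is a parity inequality for the number of cells of a hyperplane arrangement that one neuron can cut.

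## 1 Introduction

A network of rectified linear units (ReLUs) computes a piecewise linear function, and the number of pieces is a standard measure of what an architecture can express. Pascanu et al. (2014) and Montúfar et al. (2014) showed that this number can grow exponentially with depth, and Arora et al. (2018) gave further constructions. Upper bounds were obtained by Raghu et al. (2017) and Montúfar (2017). Serra et al. (2018) tightened them by following the dimension of the image of each region through the layers.

Later work has gone in two directions. Hinz & van de Geer (2019), Xie et al. (2020), and Hinz (2021) track these dimensions with histograms, obtaining bounds that still depend on the widths alone. Serra & Ramalingam (2020), whose work is closest to ours, use the parameters of the network. From the signs of the weights and biases, they bound how many neurons can be active, or can change state, within a region. This helps mainly with narrow layers, where a region may have few active neurons.

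All of these arguments allow a neuron that can change state to cut every region created before it. We show that the signs of the weights prevent this. A neuron is convex across the boundaries of the neurons that it weights positively, and concave across the others. To cut many regions it must alternate between the two behaviors, and we determine how much alternation a given supply of signs permits.

**Main Contributions**

- We refine Theorem 1 of Serra et al. (2018) for all widths, depths, and input dimensions. No term of their sum increases. When one sign is scarce, the leading term decreases by a factor proportional to the width for each layer after the first. (See Section 3.1.)
- We show that the new bound is asymptotically exact for wide networks. For inputs of dimension at least three, this covers every number of minority signs, from none to one half. (See Section 3.2.)
- We show that balanced signs are not sufficient. For almost every sign pattern, the earlier bound can be reduced by a constant factor per layer, simultaneously for all magnitudes and biases. (See Section 4.)

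These results bound the number of regions as a function of the signs. They do not lower the maximum taken over all signs at once.

## 2 Notations and Background

A rectifier network with input $\mathbf h^0=\mathbf x\in\mathbb R^{n_0}$ and $L$ hidden layers of widths $n_1,\dots,n_L$ computes
$$\mathbf h^l=(W^l\mathbf h^{l-1}+\mathbf b^l)_+,\qquad l=1,\dots,L,$$
where $t_+=\max\{0,t\}$. The linear output layer plays no role. We write $\binom n{\le d}=\sum_{j=0}^d\binom nj$.

**Definition 1.** A neuron is *active* if its output is positive. A *linear region* is a nonempty set consisting of all inputs that have a given set of active neurons.

**Definition 2.** A network has *sign budget* $(q_1,\dots,q_{L-1})$, where $0\le q_l\le n_l/2$, if every row of $W^{l+1}$ has at most $q_l$ negative entries or at most $q_l$ positive entries.

Every network has sign budget $q_l=\lfloor n_l/2\rfloor$. The budget places no condition on $W^1$ or on the biases.

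**Arrangements.** Let $K\subseteq\mathbb R^d$ be nonempty, open, and convex. Affine functions $z_1,\dots,z_n$ are *generic on $K$* if, at each point of $K$, those that vanish have linearly independent gradients. For $B\subseteq\{1,\dots,n\}$, let
$$H_B=\{x:z_i(x)=0\ \text{for all } i\in B\},\qquad \mathcal B(K)=\{B:H_B\cap K\ne\emptyset\}.$$
A *cell* is a nonempty subset of $K$ obtained by prescribing a nonzero sign for each $z_i$. In the generic case, every $B\in\mathcal B(K)$ has at most $d$ elements, and
$$\text{the number of cells in }K\text{ is }|\mathcal B(K)|. \tag{1}$$
This is the classical count (see Zaslavsky, 1975). It follows by induction, since inserting a hyperplane adds one cell for each cell of the arrangement induced on that hyperplane. A function *cuts* a set if it takes both positive and negative values there.

**Generic networks.** For upper bounds, we may perturb the biases and leave the weights unchanged. Appendix A shows that this allows two assumptions:

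1. We only need to count regions on which no preactivation vanishes. Such a region of the first $l$ layers is open and convex, and we call it a *region at layer $l$*.
2. On each region at layer $l-1$, the preactivations of layer $l$ agree with affine functions that are generic on $\mathbb R^{n_0}$.

The *rank* of a region at layer $l$ is the dimension of its image under $\mathbf h^l$. A neuron cuts a region if its preactivation does.

## 3 Tighter Bounds from the Signs of the Weights

Serra et al. (2018, Theorem 1) bound the number of regions by $\sum_{(j_1,\dots,j_L)\in J}\prod_l\binom{n_l}{j_l}$, where
$$J=\{(j_1,\dots,j_L)\in\mathbb Z^L:0\le j_l\le\min\{n_0,n_1-j_1,\dots,n_{l-1}-j_{l-1},n_l\}\ \text{for all }l\}.$$
When $n_0=d$ and all layers have width $n\ge2d$, this equals $\binom n{\le d}^L$. We first refine this bound and then show that the refinement is tight.

### 3.1 An Upper Bound for a Given Sign Budget

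Let
$$\omega(n,q,d)=\max_{0\le r\le q}\ \sum_{a\text{ odd}}\binom ra\binom{n-r}{d-a}.$$
The sum counts the $d$-subsets of an $n$-set that contain an odd number of $r$ marked elements.

**Theorem 1.** *Consider a rectifier network with input dimension $n_0$, widths $n_1,\dots,n_L$, and sign budget $(q_1,\dots,q_{L-1})$. Let $d_l=\min\{n_0,\dots,n_{l-1}\}$ and, for $l<L$, let*
$$\kappa_l=\min\left\{\binom{n_l}{d_l},\ \ 2\,\omega(n_l,q_l,d_l)+\sum_{j=1}^{d_l-1}\binom{n_l}{j}\right\}.$$
*The number of linear regions is at most*
$$\sum_{(j_1,\dots,j_L)\in J}\ \prod_{l=1}^Lc_l(j_l,j_{l+1}),\qquad 
c_l(j,j')=\begin{cases}\kappa_l&\text{if }j=d_l\ge2\text{ and }j'\ge1,\\[2pt] \binom{n_l}{j}&\text{otherwise,}\end{cases}$$
*where $j_{L+1}=0$.*

Replacing $\kappa_l$ by $\binom{n_l}{d_l}$ recovers the bound of Serra et al. (2018). The expression has two useful consequences.

1. **A sign bottleneck.** Since $\omega(n,q,d)\le q\binom{n-1}{d-1}$, for $n_l\ge3d_l$ we have
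$$\kappa_l\le(2q_l+3)\frac{d_l}{n_l}\binom{n_l}{d_l}.$$
A scarce sign thus acts as a bottleneck in one of the $d_l$ dimensions, however wide the layer is. For instance, with $n_0=2$ and width $100$, the earlier bound grows by a factor of $5051$ per layer. The growth rate in Theorem 1 is below $2003$ if all $q_l=10$, and below $223$ if all $q_l=0$.

2. **The cost of imbalance.** Using $\binom ra\le r^a/a!$ and the binomial theorem, for $q\le n/2$ we obtain
$$2\,\omega(n,q,d)\le\frac{n^d-(n-2q)^d}{d!}. \tag{2}$$
A wide layer with $q_l=\beta n_l$ therefore retains, asymptotically, at most the fraction $1-(1-2\beta)^{d_l}$ of its former contribution.

We now prepare the proof. Let $z_1,\dots,z_n$ be generic on $K\subseteq\mathbb R^d$, split the indices into disjoint sets $P$ and $Q$, and consider
$$f=\ell+\sum_{i=1}^n\alpha_i(z_i)_+,\qquad \ell\text{ affine},\quad\alpha_i\ge0\text{ on }P,\quad\alpha_i\le0\text{ on }Q. \tag{3}$$
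The decomposition of a neuron into convex and concave parts is familiar from tropical geometry (Zhang et al., 2018). We combine it with a count of vertices in the spirit of piecewise linear Morse theory (Banchoff, 1967; Grigsby et al., 2022).

A *vertex* is a point $x\in K$ where $d$ of the $z_i$ vanish. These functions serve as coordinates $u_i$ near $x$, and locally
$$f=f(x)+\sum_i\varphi_i(u_i). \tag{4}$$
Each $\varphi_i$ is linear on either side of $0$. It is convex for $i\in P$ and concave for $i\in Q$. We call the vertex *regular* if every $\varphi_i$ is strictly monotone.

**Lemma 2.** *The number of cells not cut by $f$ is at least the number of regular vertices.*

*Proof.* At a regular vertex $x$, one adjacent cell lies on the increasing side of every $\varphi_i$. Since $f$ is affine on that cell, $x$ is its unique minimizer on the closure of the cell. Likewise, $x$ is the unique maximizer on the closure of the opposite cell.

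Assign to $x$ the first cell if $f(x)\ge0$, and the second otherwise. Then $f$ is positive, respectively negative, throughout the assigned cell. The cell determines $x$, so the assignment is injective. ∎

To control the boundary of $K$, we pass to a polytope. A bounded set $K=\{g_1>0,\dots,g_s>0\}$, with each $g_k$ affine, is a *generic polytope* if the following holds at every point of its closure: those $z_i$ and $g_k$ that vanish have linearly independent gradients. Let
$$w_d(j)=\begin{cases}1&j\le d-2,\\2&j=d-1,\\0&j=d.\end{cases}$$

**Lemma 3.** *Let the $z_i$ be generic on $K$.*

*(a) Every finite subset of $K$ lies in a generic polytope whose closure is contained in $K$.*

*(b) If $K$ is a generic polytope, then at most $\sum_{B\in\mathcal B(K)}w_d(|B|)$ cells have a closure that meets $\partial K$.*

The proof is in Appendix B. The next lemma is the central step. By (1), each vertex accounts for one cell. When we count only the cells that are cut, the vertices of one parity can be discarded.

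**Lemma 4.** *For $d\ge2$, the number of cells of $K$ cut by $f$ is at most*
$$1+2\,\#\{B\in\mathcal B(K):1\le|B|<d\}+2\,\#\{B\in\mathcal B(K):|B|=d,\ |B\cap Q|\text{ odd}\}.$$

*Proof.* In each cut cell, choose two points where $f$ has opposite signs. Shrinking $K$ around these points can only shrink $\mathcal B=\mathcal B(K)$. By Lemma 3(a), we may therefore assume that $K$ is a generic polytope.

The hyperplanes subdivide $\overline K$ into polytopes. We call their vertices *corners*; exactly $d$ of the $z_i$ and $g_k$ vanish at a corner. After a small perturbation of $\ell$, the same cells are still cut and $f$ takes distinct values at distinct corners.

*Step 1: a signed count.* A *pair* $(T,E)$ consists of a cell $T$ of the subarrangement $(z_i)_{i\in Q}$ in $K$ and a set $E\subseteq P$ with $T\cap H_E\neq\emptyset$. For fixed $E$, apply (1) inside $K\cap H_E$. It shows that the number of such $T$ equals the number of $B\in\mathcal B$ with $B\cap P=E$. Hence
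$$\Sigma:=\sum_{(T,E)}(-1)^{d-|E|}=\sum_{B\in\mathcal B}(-1)^{d-|B\cap P|}. \tag{5}$$

*Step 2: cancellation.* For each pair, $f$ is convex on $\overline T\cap H_E$. It has a unique minimizer there, which is a corner. We group the pairs by $T$ and by this minimizer, as is done for LP-type problems (see Brise & Gärtner, 2011).

Fix $T$ and a corner $x\in\overline T$, and let $A=\{i\in P:z_i(x)=0\}$. Use the $d$ functions that vanish at $x$ as coordinates. Then (4) holds, with $\varphi_i$ linear for the coordinates that come from the $g_k$. All slopes along edges in $\overline K$ are nonzero. Near $x$, the set $T$ restricts each coordinate outside $A$ to one side of $0$ and leaves those in $A$ free. In particular, $(T,E)$ is a pair for every $E\subseteq A$.

For $i\in A$, the convex function $\varphi_i$ is either strictly monotone or has a strict minimum at $0$. Let $A_0\subseteq A$ collect the indices of the first kind. A local minimum of a convex function is global, so $x$ is the minimizer for $(T,E)$ exactly when

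- each $\varphi_i$ outside $A$ increases as we move from $0$ toward $T$, and
- $A_0\subseteq E\subseteq A$.

The corresponding terms of (5) cancel unless $A_0=A$. In that case at most one pair, $(T,A)$, has minimizer $x$, and we say that it *survives*. Thus $\Sigma$ is at most the number of surviving pairs with $|E|\equiv d\pmod2$.

*Step 3: the surviving pairs.* Suppose that the minimizer $x$ of a surviving pair lies in $K$. The $\varphi_i$ with $i\in P$ are strictly monotone because $A_0=A$. Those with $i\in Q$ are concave and increase away from $0$ on one side, so they are strictly monotone too. Hence $x$ is a regular vertex. It determines the pair, since $E=A$ and $T$ lies on the increasing side of each $Q$-hyperplane through $x$.

Suppose instead that $x\in\partial K$. Then $T\cap H_E$ is a cell of the $Q$-subarrangement in the generic polytope $K\cap H_E$, and its closure meets the boundary. Note that $w_{d-|E|}(j)=w_d(j+|E|)$. For fixed $E$, Lemma 3(b) therefore bounds the number of such $T$ by
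$$\sum_{B\in\mathcal B:\ B\cap P=E}w_d(|B|).$$

If $\rho$ denotes the number of regular vertices, the two cases give
$$\Sigma\le\rho+\sum_{B\in\mathcal B:\ |B\cap P|\equiv d}w_d(|B|).$$

*Step 4: conclusion.* By (1) and Lemma 2, at most $|\mathcal B|-\rho$ cells are cut. By (5) and the last inequality, this number is at most $\sum_{B\in\mathcal B}\nu(B)$, where
$$\nu(B)=\begin{cases}2&|B\cap P|\not\equiv d\pmod 2,\\ w_d(|B|)&|B\cap P|\equiv d\pmod 2.\end{cases}$$
We always have $\nu(B)\le2$, and $\nu(B)=0$ when $|B|=d$ and $|B\cap Q|$ is even. It remains to account for the empty set.

If $d$ is even, then $\nu(\emptyset)=1$ and we are done. If $d\ge3$ is odd, then $\nu(\emptyset)=2$. Any $\{i\}\in\mathcal B$ with $i\in P$ has $\nu(\{i\})=1$, which makes up for the extra unit. If there is no such $i$, then every $d$-set in $\mathcal B$ lies in $Q$ and has odd size, so the claim follows from (1). ∎

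To keep the dimension constraints in $J$, we need one more count.

**Lemma 5.** *The number of cells of $K$ on which at least $e$ of the $z_i$ are positive is at most $\#\{B\in\mathcal B(K):|B|\le n-e\}$.*

*Proof.* Represent each such cell by its set of negative indices. A family of sets *shatters* $B$ if every subset of $B$ is the intersection of $B$ with a member of the family. Every family of subsets of a finite set shatters at least as many sets as it has members (Pajor, 1985).

If our family shatters $B$, then $B$ lies in one of its members, so $|B|\le n-e$. Moreover, the image of $K$ under $(z_i)_{i\in B}$ is convex and meets every open orthant. It therefore contains the origin, and $B\in\mathcal B(K)$. ∎

*Proof of Theorem 1.* Let $N_l(e)$ be the number of regions at layer $l$ of rank at least $e$. Let $C_l(e)$ be the largest number of these regions that a single neuron of layer $l+1$ cuts. Write $U_l(e,0)=N_l(e)$, and $U_l(e,j')=C_l(e)$ for $j'\ge1$. We claim that
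$$U_l(e,j')\le\sum_{j=0}^{n_l-e}c_l(j,j')\,U_{l-1}(\max\{e,j\},j). \tag{6}$$

A region at layer $l$ of rank at least $e$ has at least $e$ active neurons in layer $l$. It lies in a region $K$ at layer $l-1$ of rank at least $e$. We identify $K$ with its image under $\mathbf h^{l-1}$, which is open in an affine space of dimension $\operatorname{rank}K\le d_l$. The preactivations of layer $l$ are generic there.

If a nonempty set $B$ belongs to $\mathcal B(K)$, then $\operatorname{rank}K\ge|B|$ and each neuron of $B$ cuts $K$. A fixed set of size $j$ therefore belongs to $\mathcal B(K)$ for at most $U_{l-1}(\max\{e,j\},j)$ of these regions $K$. Summing Lemma 5 over $K$ gives (6) with $\binom{n_l}j$ in place of $c_l(j,j')$.

The remaining case is $j'\ge1$, $2\le d_l\le n_l-e$, and $\kappa_l<\binom{n_l}{d_l}$. Put $d=d_l$ and fix a neuron of layer $l+1$. Its preactivation, or the negative of it, has the form (3) on every $K$, with the same set $Q$ of size at most $q_l$. The number of cells that it cuts in $K$ is at most
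$$\#\{B:|B|<d\}+\mathbf 1[\operatorname{rank}K=d]\Big(\#\{B:1\le|B|<d\}+2\,\#\{B:|B|=d,\ |B\cap Q|\text{ odd}\}\Big),$$
where $B$ ranges over $\mathcal B(K)$. This follows from (1) when the rank is less than $d$, and from Lemma 4 otherwise.

Now sum over the regions $K$ of rank at least $e$. The first part is bounded by the terms $j<d$ of (6). Each $B$ in the second part occurs for at most $C_{l-1}(\max\{e,d\})$ regions, so that part contributes at most $\kappa_lC_{l-1}(\max\{e,d\})$. This proves (6).

Finally, $U_0(e,j)\le\mathbf 1[e\le n_0]$. Expanding $U_L(0,0)$ by (6) gives the sum of $\prod_lc_l(j_l,j_{l+1})$ over the nonnegative tuples that satisfy $j_l\le\min\{n_0,n_l\}$ and $j_l+j_k\le n_l$ for all $l<k$. These tuples form the set $J$. ∎

### 3.2 A Matching Lower Bound for Wide Networks

Let $R(d,n;q_1,\dots,q_{L-1})$ be the maximal number of regions over all networks with input dimension $d$, with $L$ layers of width $n$, and with the given sign budget. Define
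$$\phi(q)=\frac{n^d-(n-2q)^d}{d!}+\frac{2n^{d-1}}{(d-1)!}.$$

**Theorem 6.** *Fix $d\ge3$ and $0<\varepsilon<1$. For all sufficiently large $n$, every $L$, and every sign budget,*
$$(1-\varepsilon)^L\ \le\ \frac{R(d,n;q_1,\dots,q_{L-1})}{\frac{n^d}{d!}\prod_{l=1}^{L-1}\phi(q_l)}\ \le\ (1+\varepsilon)^L.$$
*The same holds for $d=2$ if every $q_l$ exceeds a constant that depends only on $\varepsilon$.*

The proof is in Appendix C. As in Montúfar et al. (2014), each layer of the construction folds many regions onto a common set. Guided by Lemma 4, we spend all negative weights on about $2q$ neurons with alternating signs. Asymptotically, the only loss comes from the vertices that avoid these neurons.

The construction also applies to networks that obey *Dale's law*. In such a network, the outgoing weights of each neuron in layers $1,\dots,L-1$ are all nonnegative (an excitatory neuron) or all nonpositive (an inhibitory one).

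**Corollary 7.** *Fix $d\ge2$, $L\ge1$, and $0<\beta\le1/2$. Consider networks of input dimension $d$ and width $n$ that obey Dale's law with at most $\beta n$ inhibitory neurons per layer. As $n\to\infty$, their maximal number of regions is*
$$(1+o(1))\,\big(1-(1-2\beta)^d\big)^{L-1}\binom n{\le d}^{L}.$$

## 4 An Upper Bound for Almost All Sign Patterns

Theorem 1 gains nothing when the two signs are equally frequent. In that case, how the signs are placed still matters. Given matrices $\sigma^2,\dots,\sigma^L\in\{-1,1\}^{n\times n}$, we say that a network *has these signs* if $\sigma^l_{ij}W^l_{ij}\ge0$ for all $l\ge2$ and all $i,j$.

**Theorem 8.** *Fix $d\ge1$ and $\varepsilon>0$, and let $n$ be sufficiently large. For every $L$, all but a fraction $Le^{-n}$ of the tuples $(\sigma^2,\dots,\sigma^L)$ have the following property. Every network with input dimension $d$, width $n$, and these signs has at most*
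$$\big(1-2^{1-2d}+\varepsilon\big)^{L-1}\binom n{\le d}^L$$
*linear regions.*

The proof is in Appendix D. It uses the fact that a bounded cell whose facets all carry the same sign produces a regular vertex. Hanin & Rolnick (2019) obtain much smaller counts in expectation when the parameters themselves are random. In Theorem 8, the magnitudes, the biases, and the whole first layer may be optimized after the signs are known.

## 5 Discussion

The bottleneck of Serra et al. (2018) comes from a shortage of active neurons. We have found a second one, which comes from a shortage of sign changes and persists in arbitrarily wide networks. For a given sign budget, Theorem 6 measures it exactly to first order. Theorem 8 shows that coming close to $\binom n{\le d}^L$ also requires an exceptional placement of the signs.

At $q_l=\lfloor n/2\rfloor$, Theorem 6 returns the leading term of the earlier bound. For wide networks of fixed input dimension, a first-order improvement therefore has to use information beyond the architecture.

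Two questions remain. We do not know the best constant in Theorem 8. Also, Theorem 1 holds when the input dimension is comparable to the width, but we have not shown that it is tight there.

# Appendices

## A Reduction to Generic Networks

Choose one input in each linear region. Lower all biases of layer $L$ by a small amount, then those of layer $L-1$ by a much smaller amount, and continue down to layer $1$. At the chosen inputs, each step makes the zero preactivations of its layer negative and preserves all signs that are already nonzero. Every original set of active neurons is then realized at an input where no preactivation vanishes. This persists under any further perturbation that is small enough.

Now fix a layer $l$, the sets of active neurons in the earlier layers, and a set $B$ of neurons in layer $l$. The gradients of the resulting affine functions $(z_i)_{i\in B}$ do not depend on the biases. If they are linearly dependent, a common zero forces an affine equation on the biases that involves $\mathbf b^l$ nontrivially. There are finitely many such equations, and an arbitrarily small perturbation of the biases violates all of them. This gives both assumptions of Section 2.

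## B Proof of Lemma 3

(a) Surround each given point by a small full-dimensional simplex contained in $K$, and let the $g_k$ define the facets of the convex hull of these simplices. The $z_i$ are generic on $K$, so any dependence among the gradients of functions that vanish at a point of $K$ involves some $g_k$. A common zero then forces a nontrivial equation on the constant terms of the $g_k$. A small perturbation of those terms avoids the finitely many resulting equations. It keeps the given points inside the polytope and keeps its closure inside $K$.

(b) Suppose that the closure of a cell meets $\partial K$. By the independence of the gradients at such a point, it also contains a point of $\partial K$ that lies on no hyperplane. Such points for different cells belong to different components of $\partial K\setminus\bigcup_iH_{\{i\}}$. It is therefore enough to bound the number of these components.

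There are none for $d=0$ and two for $d=1$, as required. For $d\ge2$, the boundary is connected before any hyperplane is inserted, which matches $w_d(0)=1$. We now insert the hyperplanes one at a time. By genericity, one that misses $K$ also misses $\partial K$.

Let $H=H_{\{i\}}$ meet $K$. Radial projection from a point of $H\cap K$ identifies $\partial K$ with a sphere and $\partial K\cap H$ with its equator. Remove the earlier hyperplanes from this equator. Each remaining component borders exactly one new component on each side. The pieces of an old component thus form a connected graph whose edges are these parts of the equator.

Consequently, the number of components grows by at most the number of parts of $\partial(K\cap H)$. By induction on $d$, this is at most $\sum_B w_{d-1}(|B|-1)=\sum_Bw_d(|B|)$, where $B$ runs over the newly created members of $\mathcal B(K)$. Summing over the insertions completes the proof. ∎

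## C Proof of Theorem 6 and Corollary 7

Throughout, $d\ge2$ is fixed, $n\to\infty$, and all error terms are uniform in the sign budget.

**Upper bound.** Write $N_l=N_l(0)$ and $C_l=C_l(0)$. From (6) and (2),
$$N_l\le N_{l-1}+(1+o(1))\frac{n^d}{d!}\,C_{l-1},\qquad C_l\le N_{l-1}+(1+o(1))\,\phi(q_l)\,C_{l-1}, \tag{7}$$
with $N_0=1$ and $C_0\le1$. Put $\Phi_l=\phi(q_1)\cdots\phi(q_l)$, with $\Phi_0=1$. We show by induction that
$$N_l\le(1+\varepsilon)^l\frac{n^d}{d!}\Phi_{l-1},\qquad C_l\le(1+\varepsilon)^l\Phi_l,$$
where the second inequality is needed only for $l<L$.

Since $\phi(q)\ge2(q+1)n^{d-1}/d!$, the case $l=1$ holds for large $n$. For $l\ge2$, substitute the inductive bounds into (7). Relative to the main terms, the summand $N_{l-1}$ has size at most
$$\frac1{\phi(q_{l-1})}\qquad\text{and}\qquad\frac{n^d/d!}{\phi(q_{l-1})\phi(q_l)}\le\frac{d!}{4(q_{l-1}+1)(q_l+1)\,n^{d-2}},$$
respectively. Under the hypotheses of the theorem, both are below $\varepsilon/2$. This completes the induction.

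Lemma 4 allows an arbitrary affine term and can be applied directly in the input space. Hence (7) and this upper bound also hold with arbitrary skip connections. In particular, they cover the input convex ReLU networks of Amos et al. (2017).

**Folds.** A *$q$-fold* is a map
$$F(u)=V(Wu+b)_++c$$
from $\mathbb R^d$ to $\mathbb R^d$ that uses at most $n$ neurons, and for which the first row $V_1$ of $V$ has at most $q$ negative entries. A zero of $F$ is *simple* if no preactivation vanishes there and the Jacobian is invertible. Distinct simple zeros have distinct sets of active neurons, and they persist under small changes of $V$.

We may add constant neurons and replace the zero entries of $V_1$ by small positive numbers. So we may assume that there are exactly $n$ neurons and that $V_1$ has no zero entry.

Suppose that $F$ has $M$ simple zeros. Let $G$ be a network on $\mathbb R^d$ with $N$ regions, represented by points $p_1,\dots,p_N$. Choose a basis $t_1,\dots,t_d$ such that $wt_1\neq0$ for every nonzero row $w$ of the first weight matrix of $G$. Let
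$$\Lambda=\lambda\,[\,t_1,\eta t_2,\dots,\eta t_d\,],\qquad\lambda,\eta>0.$$
The network $G\circ\Lambda\circ F$ has one more layer than $G$. Its second weight matrix has the rows
$$w\Lambda V=\lambda\big((wt_1)V_1+O(\eta)\big).$$
For small $\eta$, each such row is zero or has the signs of $\pm V_1$. This matrix therefore respects the budget $q$, and the later matrices are those of $G$.

Next take $\lambda$ large. By local invertibility, $F$ attains all the points $\Lambda^{-1}p_i$ in each of the $M$ regions that contain a simple zero. The new network thus has at least $MN$ regions.

We start from a last layer in general position, which has $\binom n{\le d}$ regions, and prepend folds. It remains to construct a $q$-fold with at least $(1-o(1))\phi(q)$ simple zeros.

**A zigzag with compact support.** Let $k=2\lfloor n^{1/4}\rfloor$. Let $g:\mathbb R\to\mathbb R$ be continuous and linear between consecutive integers, with $g=0$ outside $(0,k-1)$ and $g(i)=(-1)^{i-1}$ for $1\le i\le k-2$. Then
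$$g(t)=\sum_{i=0}^{k-1}\gamma_i(t-i)_+,$$
where the $\gamma_i$ alternate in sign. Exactly $k/2$ of them are negative, and $g$ has the $k-3$ simple zeros $\frac32,\frac52,\dots,k-\frac52$.

**The case $q\ge\sqrt n$.** Let $m=\lfloor n/k\rfloor$ and $m'=\lfloor2q/k\rfloor\le m$. Choose affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^d$ in general position. Choose $a_1,\dots,a_m\in\mathbb R^d$ whose first coordinate is $1$ for $i\le m'$ and $0$ for $i>m'$, and whose other coordinates are generic. Any $d$ of these vectors that include one with $i\le m'$ are linearly independent. Set
$$F(u)=\sum_{i=1}^ma_i\,g(\ell_i(u)/\delta).$$
This uses $mk\le n$ neurons. Its first coordinate has $m'k/2\le q$ negative weights, so it is a $q$-fold.

Let $I$ be a $d$-set of indices that meets $\{1,\dots,m'\}$. There are $(k-3)^d$ points at which $\ell_i/\delta$ is a simple zero of $g$ for every $i\in I$. As $\delta\to0$, they converge to the common zero of $(\ell_i)_{i\in I}$, where no other $\ell_i$ vanishes. For small $\delta>0$, the other summands of $F$ therefore vanish near these points, and the points are simple zeros of $F$. Altogether we obtain
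$$M=(k-3)^d\left[\binom md-\binom{m-m'}d\right]$$
simple zeros.

Let $\psi(x,y)=x^d-(x-y)^d$. The bracket equals $\psi(m,m')/d!+O(m'm^{d-2})$, and $\psi(m,m')\ge m'm^{d-1}$. Hence $M=(1+o(1))\psi(km,km')/d!$. The function $\psi$ is homogeneous, and it is nondecreasing in each argument on $0\le y\le x$. Since $km=(1-o(1))n$ and $km'=(1-o(1))2q$,
$$M\ge(1-o(1))\frac{\psi(n,2q)}{d!}=(1-o(1))\,\phi(q).$$

**The case $q<\sqrt n$.** The function
$$g_0(t)=-1+2(-t)_++2t_++4\sum_{i=1}^{2q}(-1)^i(t-i)_+$$
uses $2q+2$ neurons, of which $q$ have negative weight. It has the $2q+2$ simple zeros $-\frac12,\frac12,\dots,2q+\frac12$.

Let $m=\lfloor(n-2q-2)/k\rfloor$, and choose $\ell_0,\dots,\ell_m$ in general position. Choose $a_1,\dots,a_m$ with first coordinate $0$ such that any $d-1$ of them are independent. With $e_1$ the first unit vector, set
$$F(u)=e_1\,g_0(\ell_0(u)/\delta)+\sum_{i=1}^ma_i\,g(\ell_i(u)/\delta).$$
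This is a $q$-fold. Applying the previous argument to the $d$-sets that contain $0$ gives
$$M=(2q+2)(k-3)^{d-1}\binom m{d-1}=(1-o(1))\frac{(2q+2)n^{d-1}}{(d-1)!}$$
simple zeros. Since $\psi(n,2q)\le2qdn^{d-1}$, this is at least $(1-o(1))\phi(q)$. Theorem 6 follows. ∎

**Proof of Corollary 7.** The networks in question have sign budget $q_l=\lfloor\beta n\rfloor$, and
$$\phi(\lfloor\beta n\rfloor)=(1+o(1))\big(1-(1-2\beta)^d\big)\frac{n^d}{d!}.$$
Theorem 6 gives the upper bound.

For the lower bound, use the folds of the case $q\ge\sqrt n$. Choose every $\ell_i$, and every affine function of the last layer, with a positive coefficient of $u_1$. We can then take $t_1=e_1$ at every step. All nonzero rows $w\Lambda V$ have the signs of $V_1$, so the network obeys Dale's law with at most $\lfloor\beta n\rfloor$ inhibitory neurons per layer. ∎

## D Proof of Theorem 8

Put $\theta=1-2^{1-2d}$. We may assume that $\theta+\varepsilon<1$. Implied constants depend only on $d$.

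**A property of almost all sign matrices.** Consider $n$ affine functions that are generic on $\mathbb R^d$. For a bounded cell $D$, let $k_D$ be its number of facets. For $\sigma\in\{-1,1\}^{n\times n}$, let $p_D$ be the fraction of rows of $\sigma$ that are constant on the indices of these facets. Call $\sigma$ *typical* if, for every such arrangement,
$$\Psi:=\sum_{D\text{ bounded}}\big|p_D-2^{1-k_D}\big|\le2n^{d-1/3}.$$

Fix an arrangement and choose $\sigma$ uniformly at random. Each $p_D$ is an average of $n$ independent indicators with mean $2^{1-k_D}$. Hence $\mathbb E\Psi\le\binom n{\le d}/\sqrt n\le n^{d-1/3}$ for large $n$.

A hyperplane supports a facet of at most $2\binom{n-1}{\le d-1}\le2n^{d-1}$ cells. Changing one entry of $\sigma$ therefore changes $\Psi$ by at most $2n^{d-2}$. A function of $s$ independent variables, each of which changes it by at most $a$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(sa^2))$ (McDiarmid, 1989). With $s=n^2$, this gives
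$$\Pr\big[\Psi>2n^{d-1/3}\big]\le\exp(-n^{4/3}/2).$$

The function $\Psi$ depends on the arrangement only through the facet sets of its bounded cells. If there is a bounded cell, the coefficient matrix of $z_1,\dots,z_n$ and the constant function $1$ has rank $d+1$. The signs of its maximal minors determine its oriented matroid, and hence these facet sets (Björner et al., 1999).

For $s\ge v\ge2$, any $s$ polynomials of degree at most $r$ in $v$ variables have at most $(50rs/v)^v$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Here $v=n(d+1)$, $s=\binom{n+1}{d+1}$, and $r=d+1$, so there are $\exp(O(n\log n))$ cases. By the union bound, $\sigma$ is typical with probability at least $1-e^{-n}$ for large $n$. From now on, assume that $\sigma^2,\dots,\sigma^L$ are all typical.

**The cells cut within one region.** Take a generic network with these signs and a region $K\subseteq\mathbb R^d$ at layer $l-1$, where $1\le l<L$. Consider the arrangement of layer $l$ in $K$. Let $\mathcal D$ be the set of its cells whose closures are compact subsets of $K$. These are bounded cells of the whole arrangement.

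Apply Lemma 3 to a generic polytope that meets every cell of $K$. This gives
$$|\mathcal D|\ge|\mathcal B(K)|-O(n^{d-1}).$$
By (1), applied within each hyperplane, the arrangement has $\sum_{B\in\mathcal B(K)}|B|$ facets in $K$. Each belongs to two cells, so
$$\sum_{D\in\mathcal D}k_D\le2d\,|\mathcal B(K)|\le2d\,|\mathcal D|+O(n^{d-1}).$$
This is the familiar bound on the average number of facets (Fukuda et al., 1991). Convexity gives $2^{1-k}\ge2^{1-2d}(1-(k-2d)\ln2)$ for every $k$. Since $\sigma^{l+1}$ is typical, it follows that
$$\sum_{D\in\mathcal D}p_D\ge2^{1-2d}\,|\mathcal B(K)|-O(n^{d-1/3}). \tag{8}$$

Fix a neuron of layer $l+1$. On $K$, its preactivation $f$ has the form (3), with $P$ and $Q$ given by its row of $\sigma^{l+1}$. Add a small linear function so that $f$ is nonconstant on every edge of the arrangement and still cuts every cell that it cut before.

Suppose that all facets of $D\in\mathcal D$ have indices in $P$. At the vertex of $D$ where $f$ is largest, each $\varphi_i$ in (4) is convex and decreases toward $D$. Each is therefore strictly monotone, and the vertex is regular. If all indices are in $Q$, the same holds at the vertex where $f$ is smallest. In both cases the vertex determines $D$: it is the cell on the decreasing side of every $\varphi_i$ in the first case, and on the increasing side in the second.

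By Lemma 2 and (8), the number of cells of $K$ that are cut, averaged over the neurons of layer $l+1$, is at most
$$\theta\,|\mathcal B(K)|+O(n^{d-1/3}).$$

**The recurrence.** Let $N_l$ be the number of regions at layer $l$, and let $\overline C_l$ be the average number of them cut by a neuron of layer $l+1$. Summing over $K$ gives
$$\overline C_l\le\theta N_l+O(n^{d-1/3})\,N_{l-1}.$$

A nonempty set $B$ of neurons in layer $l+1$ can belong to $\mathcal B(K')$, for a region $K'$ at layer $l$, only if every neuron of $B$ cuts $K'$. The number of such regions is thus at most the average, over $i\in B$, of the number of regions cut by neuron $i$. Summing over $B$ and using (1),
$$N_{l+1}\le N_l+\binom n{\le d}\overline C_l\le N_l+\binom n{\le d}\Big(\theta N_l+O(n^{d-1/3})\,N_{l-1}\Big).$$
The inequality $N_l\le(\theta+\varepsilon)^{l-1}\binom n{\le d}^l$ holds for $l=0$ and $l=1$. For large $n$ we have $1+O(n^{d-1/3})\le\varepsilon\binom n{\le d}$, so the recurrence carries it to every $l\le L$. ∎
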